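# How Close Stepwise Selection Comes to the Best Partition Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model is selected by maximizing the Bayesian Information Criterion (BIC) over the partitions of the state space. In practice, this search is replaced by agglomeration: the two closest parts are joined for as long as the BIC increases. We determine how much agglomeration can lose on a finite sample. A partition is measured by its deficit, which is the log-likelihood of the full chain minus the BIC of the partition. For a binary alphabet, the deficit reached by agglomeration is at most twice the optimal deficit. For each fixed alphabet with at least three letters, the worst ratio of the two deficits, over all orders and all samples of size at most $n$, has exact order $\ln\ln n/\ln\ln\ln n$. The upper bounds assume nothing about the source, the order or the empirical transition probabilities, and their constants depend only on the size of the alphabet.

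**Keywords:** Bayesian Information Criterion; Partition Markov Models; agglomerative clustering; approximation ratio

## 1. Introduction

A Partition Markov Model groups the strings of length $M$ that share a transition law. García and González-López [1] proved that the BIC identifies the minimal such partition. Since there are too many partitions to enumerate, they proposed joining parts one pair at a time, and in their application an agglomerative strategy reached the best BIC of the three strategies tried. Their justification is asymptotic: the chain is fixed and $n\to\infty$. The model is most needed, however, when many strings are rare. It is then natural to ask how far stepwise selection can end from the global maximum on the sample actually observed.

For context trees, the maximum can be computed exactly [2]. For general partitions, Bayesian searches [3,4] and convex clustering [5] have been proposed, and the guarantees we know for them are asymptotic. The same merging rule appears as the agglomerative information bottleneck [6] and as greedy-merge channel degrading [7]. Kartowsky and Tal [8] proved that it attains the optimal worst-case decay of the loss in the number of parts. This compares it with the hardest input, not with the optimum for the given input.

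Chaudhuri and McGregor [9] obtained, by a different algorithm, an approximation for Kullback–Leibler clustering that is logarithmic in the number of distributions. For two letters, dynamic programming is exact [10]. For Ward's method, the Euclidean analogue of agglomeration, Großwendt, Röglin and Schmidt [11] proved constant factors on the line and for well-separated data, and a lower bound exponential in the dimension. To our knowledge, no guarantee relative to the optimum, valid for every input, was known for the Kullback–Leibler rule.

We find the exact order of its worst-case ratio under the BIC stopping rule. The proofs borrow the comparison with the Hellinger distance [9], packing among parts of similar weight [8,12], and nested nets [13]. The binary argument is related to the charging scheme of [11]. The main new ingredient is a control of rare letters, whose counts can be carried by successive merges into parts of much larger weight.

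Section 2 defines the deficit and the procedure. Section 3 states the upper bounds, and Section 4 shows that their order is attained. Section 5 contains concluding remarks. The proofs are in Appendixes A and B.

## 2. Preliminaries

Let $x_1^n$ be a sample on an alphabet $A$ with $\alpha=|A|\ge2$ letters, and fix an order $M<n$. Let $N_n(s,a)$ count the occurrences of $s\in A^M$ followed by $a$. Let $\mathcal S$ be the set of strings with a positive total count. The other strings can be put in any part at no cost. For nonempty $U\subseteq\mathcal S$, define its counts, *weight* and *law* by
$$N_n(U,a)=\sum_{s\in U}N_n(s,a),\qquad w_U=\sum_aN_n(U,a),\qquad p_U(a)=N_n(U,a)/w_U .$$
For a partition $\mathcal L$ of $\mathcal S$,
$$\ln \mathrm{ML}(\mathcal L)=\sum_{L\in\mathcal L}\sum_aN_n(L,a)\ln p_L(a),\qquad \mathrm{BIC}(\mathcal L)=\ln \mathrm{ML}(\mathcal L)-\lambda|\mathcal L|.$$
Here $\lambda=v\ln n$. The usual choice is $v=(\alpha-1)/2$, and [1] allows any $v>0$.

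**Definition 1.** *With $D$ the relative entropy, let $\mathrm{loss}(U)=\sum_{s\in U}w_sD(p_s\|p_U)$ and $\mathrm{Loss}(\mathcal L)=\sum_{L\in\mathcal L}\mathrm{loss}(L)$. The deficit of $\mathcal L$ is*
$$R_\lambda(\mathcal L)=\mathrm{Loss}(\mathcal L)+\lambda|\mathcal L|.$$
*The cost of merging disjoint sets $U,V$ is $\Delta(U,V)=\mathrm{loss}(U\cup V)-\mathrm{loss}(U)-\mathrm{loss}(V)$.*

The deficit equals the log-likelihood of the partition into singletons minus $\mathrm{BIC}(\mathcal L)$. Thus maximizing the BIC means minimizing $R_\lambda$. The distance of [1] is $d_{\mathcal L}(i,j)=\Delta(L_i,L_j)/\ln n$, and a merge increases the BIC exactly when its cost is below $\lambda$.

**Definition 2.** *Agglomeration starts from the singletons and repeatedly merges a pair of parts of smallest cost, with arbitrary tie-breaking. A partition is $t$-separated if all its pairs have cost at least $t$. We write $\mathcal G_t$ for the first $t$-separated partition of the run. The selected model is $\mathcal G_\lambda$.*

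This is the closest-pair form of strategy (iii) in [1, Section 4]. It cannot be analyzed as clustering in a metric, because the triangle inequality asserted in [1, Theorem 2(iii)] does not hold.

**Example 1.** *Take $M=2$ and the sample $0^{m+2}1^{m+2}010$. The strings $00$, $01$ and $11$ have counts $(m,1)$, $(1,1)$ and $(1,m)$. Then $\Delta(00,11)=2m\ln2-O(\ln m)$, whereas $\Delta(00,01)$ and $\Delta(01,11)$ are $O(\ln m)$.*

## 3. Agglomeration and the Global Maximum of the BIC

The results of this section hold for every sample, every order and every $\lambda>0$.

### 3.1. Binary Alphabets

**Theorem 1.** *If $\alpha=2$, then for every partition $\mathcal L$,*
$$R_\lambda(\mathcal G_\lambda)\le2\,\mathrm{Loss}(\mathcal L)+\lambda(2|\mathcal L|-1).$$

**Proof.** See Appendix A.1. □

### 3.2. General Alphabets

Put $\ell=\max\{3,\ln\ln n\}$. The constants $C_\alpha$ depend only on $\alpha$.

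**Theorem 2.** *For every partition $\mathcal L$,*
$$R_\lambda(\mathcal G_\lambda)\le C_\alpha\big(\mathrm{Loss}(\mathcal L)+\ell\,\lambda|\mathcal L|\big).$$

**Proof.** See Appendix A.2. □

The proof shows that a separated partition with small loss has few parts. To obtain the exact ratio we must also follow the order of the merges. A light part carrying a rare letter prefers a moderately heavy partner to a much heavier one, so the first blocks its access to the second.

**Theorem 3.** *For every partition $\mathcal L$,*
$$R_\lambda(\mathcal G_\lambda)\le C_\alpha\Big(\sqrt\ell\;\mathrm{Loss}(\mathcal L)+\frac{\ell}{\ln\ell}\,\lambda|\mathcal L|\Big).$$

**Proof.** See Appendix A.3. □

**Corollary 1.** *For every $k$, the run contains a partition with at most $C_\alpha k\ell$ parts whose loss is at most $C_\alpha$ times the least loss $\Lambda$ of a partition with at most $k$ parts.*

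**Proof.** If $\Lambda>0$, apply Theorem 2 with $\lambda=\Lambda/(k\ell)$. If $\Lambda=0$, the merges of cost zero suffice. □

**Remark 1.** *These proofs only use that the counts form a nonnegative table with row sums at least $1$ and total at most $n$. They therefore apply to the procedures of [6,7], with $1/n$ the smallest probability of an object to be merged.*

## 4. Samples on Which Agglomeration Loses

The factor in Theorem 3 is necessary as soon as there are three letters. This remains true for orders no larger than the choice $\lfloor\log_\alpha n\rfloor-1$ used in [1].

**Theorem 4.** *Fix $\alpha\ge3$ and $v>0$. For every large integer $J$ there are a sample of size $n$, with $\ln\ln n=(2+o(1))J\ln J$, and an order $M\le\log_\alpha n-1$ such that, for $\lambda=v\ln n$:*

*(i) $\mathcal G_\lambda$ has $J+2$ parts, however ties are broken;*

*(ii) some partition with three parts has loss $o(\lambda)$.*

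**Proof.** See Appendix A.4. □

**Corollary 2.** *Fix $\alpha$ and $v$. Let $\rho(n)$ be the supremum of $R_\lambda(\mathcal G_\lambda)/\min_{\mathcal L}R_\lambda(\mathcal L)$ over all orders and all samples of size at most $n$, each with its own BIC penalty. Then $\rho(n)\le2$ if $\alpha=2$, and*
$$\rho(n)=\Theta\Big(\frac{\ln\ln n}{\ln\ln\ln n}\Big)\qquad\text{if }\alpha\ge3 .$$

**Proof.** The upper bounds are Theorems 1 and 3. Theorem 4 gives a ratio of at least $J/4$, and the values of $\ln\ln n$ for consecutive $J$ are asymptotically equal. □

The criterion of [1, Corollary 2] accepts any merge of cost below $\lambda$. The next example shows that taking the cheapest one first is essential.

**Example 2.** *Let $\alpha\ge3$, let $W$ be a large power of two, and let $w$ be the largest power of two not exceeding $(v/2)\ln W$. Take $W/w$ rows of weight $w$, half with law $(1,0,0)$ and half with law $(0,1,0)$. Lemma B5 realizes them in a sample of size $n=O(W\ln W)$ that has a partition with four parts and no loss. Pairing rows of opposite laws increases the BIC at every step, but produces a loss of $W\ln2$. The resulting ratio is at least of order $n/(\ln n)^2$, whatever merges follow.*

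## 5. Conclusions

For a fixed alphabet, stepwise selection comes close to the global maximum of the BIC on every sample. The ratio of deficits is at most two for two letters, and of worst-case order $\ln\ln n/\ln\ln\ln n$ for three or more. The number of strings and the order of the chain do not enter these bounds. The results concern optimization, and do not assert that the maximizer of the BIC is statistically consistent when the order grows. Our constants grow rapidly with the alphabet, and their best dependence on $\alpha$ remains open.

## Appendix A. Proofs

We write $X\lesssim Y$ when $X\le CY$ with $C$ depending only on $\alpha$. Lemmas B1–B5 are in Appendix B.

**Divergences.** Let $\varphi(x,y)=x\ln(x/y)-x+y$ for $x,y\ge0$, with the usual conventions at zero. Then
$$(\sqrt x-\sqrt y)^2\le\varphi(x,y)\le(\sqrt x-\sqrt y)^2\big(2+\ln_+(x/y)\big),\tag{A1}$$
$$\varphi(x,y)\le x\ln(x/y)\ \text{ if }x\ge y,\qquad\varphi(x,y)\ge\tfrac14x\ln(x/y)\ \text{ if }x\ge2y,\tag{A2}$$
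$$\varphi(x,y)=\int_{\min(x,y)}^{\max(x,y)}|x-u|\,\frac{du}u.\tag{A3}$$
These are one-variable facts. For (A1), put $x=z^2y$ and differentiate in $z$.

For $y\in[0,\infty)^A$, not necessarily normalized, put $I(U,y)=w_U\sum_a\varphi(p_U(a),y_a)$. Expanding the logarithms gives, whenever the terms are finite,
$$\sum_{s\in U}I(s,y)=\mathrm{loss}(U)+I(U,y),\qquad\Delta(U,V)=I(U,y)+I(V,y)-I(U\cup V,y).\tag{A4}$$
Hence $I(\cdot,y)$ is subadditive and $\Delta(U,V)\le I(U,y)+I(V,y)$. Also, $\mathrm{loss}(U)+I(U,p_V)\le\mathrm{loss}(V)$ for $U\subseteq V$.

We use the metric $h(p,q)=\max_a|\sqrt{p_a}-\sqrt{q_a}|$.

**The reference partition.** Fix $\mathcal L$, and put $k=|\mathcal L|$ and $\Lambda=\mathrm{Loss}(\mathcal L)$. The laws of its parts form the set $Q$ of *centers*, and $q_s$ is the law of the part containing $s$. Put
$$\mathrm{ref}(U)=\sum_{s\in U}I(s,q_s),\qquad b(U)=\mathrm{loss}(U)+\mathrm{ref}(U).$$
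Then $\mathrm{ref}(\mathcal S)=\Lambda$, and (A1) gives
$$\sum_{s\in U}w_s\,h(p_U,q_s)^2\le2b(U).\tag{A5}$$

**Corridors.** Let $r_j=2^{-j}$ and $r_\infty=0$. Choose nested sets $Q_0\subseteq Q_1\subseteq\cdots$, where $Q_j$ is a maximal subset of $Q$ with mutual distances greater than $r_j$. The set $Q_0$ is a single point.

An index $i\ge0$ is *active* for $q\in Q_i$ if $i=0$ or if some center is at distance in $(r_i,r_{i-1}]$ from $q$. A *corridor* is a triple $(q,i,i')$, where $i$ is active for $q$ and $i'$ is the next active index, or $\infty$ if there is none.

Every center is then either *inner*, at distance at most $r_{i'-1}$ from $q$, or at distance greater than $r_i$. A string $s$ is inner if $q_s$ is inner. The *core* $U^\circ$ is the set of inner strings of $U$.

**Scales.** Given a level $t>0$, the *scale* of $U$ is the integer $j=j_U$ with $t/2<w_Ur_j^2\le2t$. We write $r_U=r_{j_U}$. Relative to a corridor, $U$ has *depth* $j-i$ and *clearance* $i'-j$. All scales lie in an interval of length $1+\log_4n$.

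Suppose that $j\ge0$ and $b(U)\le\Theta t$, with $\Theta\ge1$. By (A5), some $q\in Q_j$ satisfies
$$h(p_U,q)\le3\sqrt\Theta\,r_U.\tag{A6}$$
We choose one such $q$ and *attach* $U$ to its corridor with $i\le j<i'$, which exists by Lemma B2.

### Appendix A.1. Proof of Theorem 1

Identify a law with the probability of one letter. The merges of cost zero come first and join the strings with equal laws.

Afterwards only neighbors merge. Indeed, let $p_U<p_T<p_V$ and suppose, by symmetry, that $p_T\le p_{U\cup V}$. Then
$$\Delta(U,V)>I(U,p_{U\cup V})\ge I(U,p_T)\ge\Delta(U,T).$$
So all parts are intervals.

Redefine $q_s$ as the smallest center minimizing $I(s,\cdot)$, so that $\mathrm{ref}(\mathcal S)\le\Lambda$. The strings with a given center form a *cell*. Cells are intervals, since $D(p\|q)-D(p\|q')$ increases with $p$ when $q<q'$.

Call a set formed during the run *pure* if it lies in one cell. The *price* of a maximal pure set is the cost of the merge that absorbs it, or $\lambda$ if it survives in $\mathcal G_\lambda$.

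List the maximal pure sets $U_1,\dots,U_m$ of a cell with center $q$ in order of absorption, with survivors last. No two are absorbed at the same step, by maximality. For $l<m$, some part $T\subseteq U_{l+1}$ is present when $U_l$ is absorbed or the run stops. The price of $U_l$ is therefore at most $\Delta(U_l,T)\le I(U_l,q)+\mathrm{ref}(U_{l+1})$. By (A4),
$$\mathrm{loss}(U_l)+\mathrm{price}(U_l)\le\mathrm{ref}(U_l)+\mathrm{ref}(U_{l+1}).$$
For $l=m$, the left side is at most $\mathrm{ref}(U_m)+\lambda$. The sum over all cells is at most $2\Lambda+\lambda k$.

The rest of the deficit comes from merges of two impure sets and from impure final parts, each contributing at most $\lambda$. Their total number equals the number of minimal impure sets. These are disjoint intervals, each containing a boundary between cells, so there are at most $k-1$ of them. □

### Appendix A.2. Proof of Theorem 2

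We first prove a counting bound.

**Claim.** *There is a function $g\ge0$ with $\int_0^\infty g\lesssim\Lambda$ such that, for all $t>0$, all $\Theta\ge1$ and every $t$-separated partition $\mathcal P$,*
$$|\mathcal P|\le\frac{\mathrm{Loss}(\mathcal P)+\Lambda}{\Theta t}+C_\alpha k\ell\,\Theta^{\alpha/2+1}+g(t).\tag{A7}$$

*Step 1: a measure that does not depend on $t$.* For each corridor $(q,i,i')$ and letter $a$, consider the *window*
$$\{u>0:\ u\ne q_a,\quad 4r_{i'-1}\le|\sqrt u-\sqrt{q_a}|\le r_i/4\}.$$
On it put the measure $f(u)\,du/u$, where
$$f(u)=\sum_{s\text{ inner}}w_s(p_s(a)-u)_+\ \text{ if }u>q_a,\qquad f(u)=\sum_{s\text{ inner}}w_s(u-p_s(a))_+\ \text{ if }u<q_a .$$

The total mass of all windows is at most $\Lambda$. To see this, note that the term of $s$ vanishes unless $u$ lies between $q_s(a)$ and $p_s(a)$. By (A3), it suffices to show that each triple $(s,a,u)$ occurs in at most one corridor.

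Define $j$ by $r_j\le|\sqrt u-\sqrt{q_s(a)}|<2r_j$. If the triple occurs in $(q,i,i')$, this difference lies in $[3r_{i'-1},5r_i/16]$, so $i<j\le i'-2$. Thus $q\in Q_j$ and $h(q,q_s)\le r_j/2$. This determines $q$, and then $j$ determines the corridor.

For any disjoint sets $U$ with nonempty cores, convexity gives
$$f(u)\ge\sum_Uw_{U^\circ}\big(p_{U^\circ}(a)-u\big)_+\qquad(u>q_a),\tag{A8}$$
and the symmetric inequality holds for $u<q_a$.

*Step 2: regular parts.* We will choose a small $\eta$ and then a large $C_0$, both depending only on $\alpha$. The first term of (A7) bounds the number of parts with $b(U)>\Theta t$.

Call one of the other parts *regular* if it has nonnegative scale and is attached with depth and clearance at least $C_0\Theta$. By Lemmas B1 and B2, all but $O(k\Theta^{\alpha/2+1})$ of them are regular.

For $C_0$ large, Lemma B3 applies to each regular part with $\beta=\Theta$. It gives $w_{U^\circ}\ge w_U/2$ and $h(p_U,p_{U^\circ})\le\eta r_U/2$.

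Put $\gamma=2/(\alpha+2)$. Apart from a few exceptions, we will assign the regular parts to fixed subsets of the windows, called *shells*. A shell of mass $E$ will receive $O((E/t)^{1-\gamma})$ parts.

*Step 3: regular parts with $h(p_U,q)\ge\eta r_U$.* Choose $l$ with $h(p_U,q)/8<r_l\le h(p_U,q)/4$. Assign $U$ to the shell of its corridor defined by
$$r_l/2<|\sqrt u-\sqrt{q_a}|\le r_l,$$
taken over all letters $a$. For $C_0$ large, this shell lies in the windows.

For some letter, $x^\circ=p_{U^\circ}(a)$ satisfies $|\sqrt{x^\circ}-\sqrt{q_a}|\ge2r_l$. On the half of the shell between $q_a$ and $x^\circ$, we have $|x^\circ-u|\,du/u\ge2r_l\,d\sqrt u$. By (A8), the parts assigned to a shell of mass $E$ satisfy
$$\sum_Uw_Ur_l^2\le2E.$$

Each of these parts lies within $8r_l$ of $q$ and has $w_Ur_l^2\gtrsim t$. In particular, $E\gtrsim t$ if there is any such part. For $z\ge1$, summing Lemma B1 over scales shows that $O(z^{\alpha/2})$ of them have $w_Ur_l^2\le zt$. At most $2E/(zt)$ others remain. Taking $z=\max(1,E/t)^\gamma$ gives the required count.

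*Step 4: regular parts with $h(p_U,q)<\eta r_U$.* For $\eta$ small, Lemma B1 allows at most one such part per scale in each corridor. List them by increasing scale. Let $U$ have scale $j$ and depth $D$, and let its successor $V$ have scale $j'$.

Discard $U$ if it has no successor or if $j'-j>D/(C_0\Theta)$. The depths of the discarded parts increase by factors of at least $1+1/(C_0\Theta)$, and the last is at most $2+\log_4n$ times the first. So $O(\Theta\ell)$ parts are discarded in each corridor.

For a remaining $U$, put $y_a=\max\{q_a,\eta^2r_V^2\}$. By (A1), $I(V,y)\le28\alpha\eta^2t\le t/2$. Since $\Delta(U,V)\ge t$, some letter $a$ satisfies
$$w_U\varphi(x_U,y_a)\ge t/(2\alpha),\qquad\text{where }x_U=p_U(a).$$
But $|\sqrt{x_U}-\sqrt{y_a}|\le2\eta r_U$. For $\eta$ small, (A1) therefore forces $x_U\ge10^4y_a$, and hence $\sqrt{x_U}\le2\eta r_U$. With $L_U=\ln(x_U/y_a)$, we obtain
$$w_Ux_UL_U\ge t/(2\alpha),\qquad L_U\le3(j'-j).\tag{A9}$$

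Consequently $x_U\ge C_0\Theta r_U^2/(12\alpha D)$. Lemma B3 gives $|p_{U^\circ}(a)-x_U|\le2C_1\Theta r_U^2/D$, where $C_1$ is an absolute constant. For $C_0$ large, it follows that $p_{U^\circ}(a)\ge x_U/2$.

Put $u_0=25\max\{q_a,r_{i'-1}^2\}$, so that $u_0\le25y_a$. We have $u_0>0$, since otherwise no inner string would ever be followed by $a$. The interval $[u_0,x_U/4]$ lies in the window.

Choose $l\ge0$ with $2^{l+1}\le\ln(x_U/(4u_0))<2^{l+2}$. Assign $U$ to the shell
$$2^l<\ln(u/u_0)\le2^{l+1}$$
of this corridor and letter. On this shell, $p_{U^\circ}(a)-u\ge x_U/4$. If its mass is $E$, then (A8) gives
$$2^l\sum_Uw_Ux_U\le8E.$$

Every part later than $U$ in the list that is assigned to this letter has $x\le4\eta^2r_V^2\le4y_a$. So the intervals $(25y_a,x_U/4)$ of the assigned parts are disjoint. Their logarithmic lengths are at least $L_U/2$, which gives $\sum_UL_U\le2^{l+3}$.

By (A9) and the Cauchy–Schwarz inequality, the shell receives $O((E/t)^{1/2})$ parts. This count is an integer and $1-\gamma\ge1/2$, so it is also $O((E/t)^{1-\gamma})$.

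*Step 5: summation.* The shells of Step 3 are disjoint, and so are those of Step 4. Neither family depends on $t$ or $\Theta$. Put
$$g(t)=\sum_{\text{shells}}\big\lfloor C(E/t)^{1-\gamma}\big\rfloor .$$
Each term has integral $E\sum_{N\ge1}(C/N)^{1/(1-\gamma)}\lesssim E$, and the masses add up to at most $2\Lambda$. This proves the claim.

A merge of cost at least $t$ is never performed before $\mathcal G_t$ is reached. Therefore
$$R_\lambda(\mathcal G_\lambda)\le\int_0^\lambda|\mathcal G_t|\,dt.$$
Apply (A7) to $\mathcal G_t$ with $\Theta=2(\alpha+2)(\lambda/t)^{1/(\alpha+2)}$, and use $\mathrm{Loss}(\mathcal G_t)\le\mathrm{Loss}(\mathcal G_\lambda)$. Since $\int_0^\lambda dt/(\Theta t)=1/2$, we obtain
$$R_\lambda(\mathcal G_\lambda)\le\tfrac12\big(\mathrm{Loss}(\mathcal G_\lambda)+\Lambda\big)+O(k\ell\lambda+\Lambda).$$
Moving the first loss to the left side proves the theorem. □

### Appendix A.3. Proof of Theorem 3

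Put $K=\ell^{1/(\alpha+14)}$. We may assume that $K$ exceeds any constant depending on $\alpha$, since otherwise Theorem 2 suffices. Let
$$t=\lambda/K,\qquad\sigma=t/K^4.$$
All scales refer to the level $t$. The parts of $\mathcal G_\sigma$ are called *atoms*.

*Step 1: reduction to blocks.* Call $B\in\mathcal G_t$ *tame* if:

- it consists of at most $K$ atoms;
- each of these atoms has loss at most $K\sigma$;
- $\mathrm{ref}(B)\le\sigma/K$.

Theorem 2 at level $\sigma$ gives $\mathrm{Loss}(\mathcal G_\sigma)+\sigma|\mathcal G_\sigma|\lesssim\Lambda+\sigma k\ell$. So $O(K\Lambda/\sigma+k\ell/K)$ parts are not tame.

A tame part has $b(B)\le2Kt$, because each merge of its atoms costs less than $t$. Attach the tame parts with $\Theta=2K$. Discard those with negative scale, or with depth or clearance below $K^7$. By Lemmas B1 and B2, there are $O(kK^{7+\alpha/2})$ of these.

In each corridor, group the remaining parts into *blocks* with depths in $[D,KD)$, where $D=K^7,K^8,\dots$. A corridor has $O(1+\ell/\ln K)$ nonempty blocks. We will show that each block contains at most two parts. This gives
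$$|\mathcal G_t|\lesssim K^6\Lambda/\lambda+kK^{7+\alpha/2}+k\ell/\ln K .$$
Later merges decrease $R_\lambda$, so $R_\lambda(\mathcal G_\lambda)\le\mathrm{Loss}(\mathcal G_t)+\lambda|\mathcal G_t|$. Theorem 2 bounds $\mathrm{Loss}(\mathcal G_t)$ by $O(\Lambda+\lambda k\ell/K)$. Since $K^{7+\alpha/2}=\sqrt\ell$, the theorem follows.

*Step 2: deep sets.* Fix a block in a corridor $(q,i,i')$. Let $y(\rho)$ be the vector with coordinates $\max\{q_a,\rho^2\}$, and put $\rho_U=r_U/K^3$.

If $U$ is a subset of a part $B$ of the block, then $w_Uh(p_U,p_B)^2\le\mathrm{loss}(B)$. With (A6), this gives $h(p_U,q)\lesssim\sqrt K\,r_U$. Also $\rho_U\ge r_{i'-1}$.

Call $U$ *deep* if its depth is at least $D/2$. For deep $U$, Lemma B4 with $\beta=2K$ and $D\ge K^7$ gives
$$I(U,y(\rho_U))\lesssim\sigma/K.\tag{A10}$$
A deep atom $Z$ has $b(Z)\le2K\sigma$. The same lemma then gives, for positive $\rho\in[r_{i'-1},\rho_Z]$,
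$$I(Z,y(\rho))\lesssim\frac\sigma K+\frac{K\sigma}D\ln\frac{r_Z}\rho.\tag{A11}$$

We draw two consequences.

First, let $Z,Z'$ be distinct deep atoms with $j_Z\le j_{Z'}$. Apply (A11) to both with $\rho=\rho_{Z'}$. Since $\Delta(Z,Z')\ge\sigma$, we obtain
$$j_{Z'}-j_Z\ge D/K^2.\tag{A12}$$

Second, let $\rho_*$ be the least $\rho_B$ in the block, and put $y^*=y(\rho_*)$. Then $\ln(r_U/\rho_*)\lesssim KD$ for every deep $U$. By (A11) and subadditivity, a union $U$ of at most $K$ deep atoms satisfies
$$I(U,y^*)\lesssim K^3\sigma=t/K.\tag{A13}$$

*Step 3: blocking.* Take the heaviest atom of each part of the block. Let $G_0$ be the lightest of these, and let $B_1$ be its part. The depth of $G_0$ is at least $D-O(\ln K)$.

Let $B\ne B_1$ be another part of the block. By (A12), each atom of $B$ is either *light*, with scale at most $j_{G_0}-D/K^2$, or *heavy*, with scale at least $j_{G_0}+D/K^2$. Atoms that are not deep are light. The union $B^+$ of the heavy atoms is nonempty and satisfies (A13).

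The light atoms of $B$ fall into at most $K$ maximal sets $F$ that the run forms from light atoms alone. Each $F$ is merged, at some step, with a set $E\subseteq B$ containing a heavy atom. Let $G\subseteq B_1$ be the part containing $G_0$ at that step.

Both $G$ and $E'=E\cup F$ are deep. Since $w_G\le Kw_{G_0}$ and $w_F\le 4K\,4^{-D/K^2}w_{G_0}$, we have
$$\ln(\rho_G/\rho_{E'})\gtrsim D/K^2,\qquad w_F\le w_G.$$

Put $z=y(\rho_G)$ and $z'=y(\rho_{E'})$, so that $z\ge z'$. The procedure preferred the merge of $F$ with $E$ to that of $F$ with $G$. By (A4) and (A10),
$$I(F,z')-O(\sigma/K)\le\Delta(F,E)\le\Delta(F,G)\le I(F,z)+O(\sigma/K).$$
Moreover,
$$I(F,z')-I(F,z)=\sum_a\Big[N_n(F,a)\ln\frac{z_a}{z'_a}-w_F(z_a-z'_a)\Big],$$
and $w_F(z_a-z'_a)\le w_G\rho_G^2\lesssim\sigma/K$. Hence
$$\sum_aN_n(F,a)\ln(z_a/z'_a)\lesssim\sigma/K,$$
and all terms of this sum are nonnegative.

If $q_a<\rho_B^2$, then $\ln(z_a/z'_a)=2\ln(\rho_G/\rho_{E'})$, because $\rho_B\le\rho_{E'}$. Summing over the sets $F$ gives
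$$N_n(B\setminus B^+,a)\lesssim K^2\sigma/D\qquad\text{whenever }q_a<\rho_B^2.\tag{A14}$$

*Step 4: conclusion.* We bound $I(B,y^*)$ letter by letter. If $q_a\ge\rho_B^2$, then $y^*_a=y(\rho_B)_a$, and (A10) bounds the term by $O(\sigma/K)$.

Otherwise $w_By^*_a\lesssim t/K^6$. With $N=N_n(B,a)$, the term is at most
$$N\ln_+\big(N/(w_By_a^*)\big)+w_By^*_a .$$
If $N\le2N_n(B^+,a)$, this is $O(t/K)$, by (A2) and (A13). If not, (A14) gives $N\lesssim K^2\sigma/D$. Then $N\le t$, so the logarithm is $O(KD)$, and the term is $O(K^3\sigma)=O(t/K)$.

Thus $I(B,y^*)<t/2$ for every part $B\ne B_1$ of the block. Two such parts would have a merging cost below $t$, which is impossible in $\mathcal G_t$. So the block has at most two parts. □

### Appendix A.4. Proof of Theorem 4

Only the letters $0,1,2$ are used. Asymptotic notation refers to $J\to\infty$, with $\alpha$ and $v$ fixed.

*The sample.* Put
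$$H=J^{2J+2},\quad w_0=2^{\alpha H},\quad W=2^Hw_0,\quad c=\lceil2v(\alpha+1)\rceil,\quad\tau=cH\ln2 .$$
We build a table with rows $(i,j)$, for $1\le i\le J$ and $0\le j\le2i-2$. Call $j$ the *group* and $j-2i$ the *rank* of the row. Its weight is
$$w_{ij}=w_0\,2^{J^{j+2}+J-i}.$$

The letter $2$ occurs $c_i=cJ^{2(J-i)}$ times if $j=0$, and never otherwise. The remaining occurrences are split between $0$ and $1$ in proportions $\frac12\pm x_{ij}$. The *offset* $x_{ij}>0$ is chosen so that the counts are integers and
$$2w_{ij}x_{ij}^2=(1+o(1))\,\varepsilon_{ij},\qquad\varepsilon_{ij}=\tau J^{j-2i+1/2}.$$
This is possible because $w_{ij}x_{ij}\to\infty$ uniformly.

Add rows of weight $w_0$ and law $(\frac12,\frac12,0)$ until the total weight is $W$, and apply Lemma B5. The resulting sample has $\ln n=(1+o(1))(\alpha+1)H\ln2$ and $M=H+2\le\log_\alpha n-1$. In particular, $(2-o(1))\lambda\le\tau=O(\lambda)$.

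*Proof of (ii).* Take as parts the strings with law $(0,0,1)$, the rows of group $0$, and all other strings. The first part has no loss.

For the third part, use (A4) with $y=(\frac12,\frac12,0)$. Its loss is $O(\sum\varepsilon_{ij})=O(\tau J^{-1/2})$.

For the second part, use $y=(\frac12,\frac12,1/w_{10})$. Its loss is $O\big(\sum_i(\varepsilon_{i0}+c_iJ\ln J)\big)=o(\tau)$.

*Merging costs.* The merges of cost zero create a part $T$ with law $(0,0,1)$ and a part $Z$ with law $(\frac12,\frac12,0)$. Both have weight at least $W$. We regard $Z$ as belonging to group $2J$, with offset $0$.

The other parts that will occur are single rows and *chains* $\{(i,0),\dots,(i,j)\}$. A row of group $0$ counts as a chain. The *head* of such a part is its last row. The part has the weight and offset of its head, up to factors $1+o(1)$. By (A1), merging any of these parts or $Z$ with $T$ costs at least a constant times $w_0$, which far exceeds $\lambda$.

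By the chain rule, $\Delta=\Delta'+\Delta''$ with both terms nonnegative. Here $\Delta'$ compares the letter $2$ with the other letters, and $\Delta''$ compares $0$ with $1$. If $w'$ denotes the number of letters $0$ and $1$, Taylor's formula gives
$$\Delta''(U,V)=2\,\frac{w'_Uw'_V}{w'_U+w'_V}\,(x_U-x_V)^2\big(1+O(x_U^2+x_V^2)\big).$$

Let $U$ have head $(i,j)$, and let $V\ne T$ be heavier than $U$.

**(a)** If $V$ is in the same group, then $x_V^2/x_U^2\ge(1-o(1))J^2/2$. Hence $\Delta(U,V)\ge J\varepsilon_{ij}$.

**(b)** If $V$ is in a later group, then $w_U/w_V$ and $x_V/x_U$ are at most $2^{-J^3/3}$. Hence
$$\Delta''(U,V)=2w'_Ux_U^2+o(1)=(1+o(1))\varepsilon_{ij}.$$

**(c)** Suppose that $U$ is a chain and $V$ is in group $j'>j$. Keeping only the term of $U$ and the letter $2$ gives
$$\Delta'(U,V)\ge c_i\big[\ln(w_V/w_U)-1-\ln(1+N_n(V,2))\big]\ge(1-o(1))\,\tau J^{j'-2i}.$$
If $V$ is a single row, it contains no letter $2$, and direct expansion gives
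$$\Delta'(U,V)=c_i\ln(w_V/w_U)+o(1)=(1+o(1))\,\tau J^{j'-2i}.$$

*Proof of (i).* We show by induction that the run proceeds in rounds $m=1-2J,\dots,-2$. At the start of round $m$, the heads are the rows of rank at least $m-1$. Those of rank $m-1$ head chains, which we call *due*, and the other parts are single rows. During the round, each due chain with head $(i,j-1)$ merges with the row $(i,j)$.

By (b) and (c), each scheduled merge costs $(1+o(1))\tau J^m$, which is below $\lambda$. Consider any other pair present during the round, not involving $T$, and let $U$ be its lighter member.

- If $U$ is not due, its head has rank at least $m$. By (a) and (b), the cost is at least $\tau J^{m+1/2}/2$.
- If $U$ is due, with head $(i,j-1)$, and $V$ is in group $j-1$ or in a group beyond $j$, the same bound follows from (a) or (c).
- If $U$ is due and $V$ is in group $j$, the rank of $V$ has the parity of $m$. So $V$ is a single row $(i',j)$ with $i'<i$, and $w_V\ge2w_{ij}$. By (b) and (c), the cost exceeds that of the scheduled merge of $U$ by at least $c_i\ln2-o(1)>0$.

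A cheapest pair is thus always a scheduled pair, which proves the induction.

After the last round, the parts are $T$, $Z$ and the $J$ chains with heads $(i,2i-2)$. Any chain or $Z$ heavier than the $i$th chain lies in a group $j'\ge2i$. By (c), all remaining costs are at least $(1-o(1))\tau>\lambda$. The procedure stops with $J+2$ parts. □

## Appendix B. Auxiliary Results

**Lemma B1.** *Disjoint sets of the same scale $j$ satisfy $\Delta(U,V)\lesssim t\,h(p_U,p_V)^2/r_j^2$. In a $t$-separated partition, $O((1+\rho/r_j)^\alpha)$ parts of scale $j$ have laws within distance $\rho$ of a given point, and at most one part has negative scale.*

**Proof.** Each coordinate of $p_{U\cup V}$ lies between those of $p_U$ and $p_V$, and is at least a fifth of each. So (A1) and (A4) give the first statement. The second follows by comparing volumes in the coordinates $\sqrt{p_a}$.

Finally, $\Delta(U,V)/(w_U+w_V)$ is the mutual information between a letter and a binary label, so it is at most $\ln2$. Two sets of weight at most $t/2$ therefore have cost below $t$. □

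**Lemma B2.** *Every $q\in Q_j$ has exactly one corridor with $i\le j<i'$. There are at most $11k$ corridors. For $T\ge1$, a $t$-separated partition has $O(kT\Theta^{\alpha/2})$ attached parts with depth or clearance below $T$.*

**Proof.** The first index $i$ with $q\in Q_i$ is active. Indeed, if $i>0$, maximality gives a point of $Q_{i-1}\subseteq Q_i$ within $r_{i-1}$ of $q$, and this point is farther than $r_i$ from $q$. This proves the first statement.

Set $Q_j=Q_0$ for $j<0$. If $i\ge1$ is active for $q$, some $q'\in Q_{i+2}$ satisfies $3r_i/4<h(q,q')\le9r_i/4$. The points $q$ and $q'$ cannot both belong to $Q_{i-3}$. Charge $(q,i)$ to $q$ if $q\notin Q_{i-3}$, and to $q'$ otherwise.

For fixed $i$, a point of $Q_{i+2}\setminus Q_{i-3}$ is charged at most twice, since points of $Q_{i-3}$ are more than $8r_i$ apart. Each center lies in this difference for at most five values of $i$. So there are at most $10k+1$ corridors.

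Each corridor has $O(T)$ scales with depth or clearance below $T$. By (A6) and Lemma B1, each of these scales holds $O(\Theta^{\alpha/2})$ attached parts. □

**Lemma B3.** *There is an absolute constant $C_1$ with the following property. Let $U$ have depth $D\ge1$ relative to a corridor $(q,i,i')$, and write $r=r_U$. Suppose that*
$$b(U)\le\beta t,\qquad h(p_U,q)\le r_i/2,\qquad\theta:=C_1\beta/D\le1/4 .$$
*Then $w_{U^\circ}\ge w_U/2$, $h(p_U,p_{U^\circ})\le2\sqrt\theta\,r$, and for each letter $a$,*
$$|p_{U^\circ}(a)-p_U(a)|\le\theta r\big(r+\sqrt{p_U(a)}\big).$$

**Proof.** Let $F=U\setminus U^\circ$, which we may assume nonempty. Its strings satisfy $h(p_U,q_s)>r_i/2$. By (A5),
$$w_F\le8\beta t\,4^{-D}/r^2\le w_U/2,$$
provided $C_1$ is large.

Put $x=p_U(a)$, $x^\circ=p_{U^\circ}(a)$, $N=N_n(F,a)$ and $m=w_Fx$. Then $w_{U^\circ}|x^\circ-x|=|N-m|$, and $\varphi(N,m)\le I(F,p_U)\le\beta t$.

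If $me^D\le\beta t$, we use the variational inequality $\varphi(N,m)\ge DN-m(e^D-1)$. It shows that both $N$ and $m$ are at most $2\beta t/D$.

Otherwise, (A1) gives
$$|N-m|\le2\sqrt{\beta tm}+\beta t\le3e^{D/2}\sqrt{\beta tm}\le9\beta t\Big(\frac{\sqrt e}2\Big)^{D}\frac{\sqrt x}{r}.$$
Since $(\sqrt e/2)^D=O(1/D)$ and $w_{U^\circ}\ge t/(4r^2)$, the coordinate bound follows in both cases.

For the bound on $h$, use $|\sqrt{x^\circ}-\sqrt x|\le|x^\circ-x|^{1/2}$ when $x\le\theta r^2$. Otherwise use $|\sqrt{x^\circ}-\sqrt x|\le|x^\circ-x|/\sqrt x$. □

**Lemma B4.** *Under the assumptions of Lemma B3, let $\rho>0$ satisfy $r_{i'-1}\le\rho\le r/2$, and put $y_a=\max\{q_a,\rho^2\}$. Then*
$$I(U,y)\lesssim\mathrm{ref}(U)+t(\rho/r)^2+\theta t\ln(r/\rho).$$

**Proof.** An inner string $s$ has $q_s(a)\le4y_a$ and $|\sqrt{q_s(a)}-\sqrt{y_a}|\le2\rho$. Use (A1) when $p_s(a)\le8y_a$, and (A2) otherwise. In both cases,
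$$\varphi(p_s(a),y_a)\lesssim\varphi(p_s(a),q_s(a))+\rho^2 .$$
By subadditivity, $I(U^\circ,y)\lesssim\mathrm{ref}(U)+w_U\rho^2$.

It remains to compare $x=p_U(a)$ with $x^\circ=p_{U^\circ}(a)$.

- If $x\le4y_a$, then (A1) and Lemma B3 give $\varphi(x,y_a)\lesssim\varphi(x^\circ,y_a)+\theta r^2$.
- If $4y_a<x\le2x^\circ$, then (A2) gives $\varphi(x,y_a)\lesssim\varphi(x^\circ,y_a)$.
- If $x>\max\{4y_a,2x^\circ\}$, then $x\le2\theta r(r+\sqrt x)$. This forces $\sqrt x\le r$ and then $x\le4\theta r^2$. By (A2), $\varphi(x,y_a)\le8\theta r^2\ln(r/\rho)$.

Multiply by $w_U\le\min\{2w_{U^\circ},2t/r^2\}$ and sum over the letters. □

**Lemma B5.** *Consider a table of integer counts on $\{0,1,2\}$ whose total $W$ is a power of two. Suppose that its row sums are powers of two in $[2^{-H}W,W/2]$, where $1\le H\le\log_2W$ is an integer. Then the rows are the counts of distinct strings of length $M=H+2$ in a sample of size $n$, with $W\le n\le(2H+5)W$. Every other observed string has law $(\frac12,\frac12,0)$ or $(0,0,1)$, and each of these two classes has weight at least $W$.*

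**Proof.** By Kraft's equality, the rows can be labelled by a complete binary prefix code, in which a row of weight $w$ has a word $u$ of length $\log_2(W/w)\in[1,H]$.

In this proof, $2^M$ denotes the letter $2$ repeated $M$ times. Start the sample with $2^M$. For each occurrence of a letter $a$ in the row labelled $u$, append $ua2^M$ if $a\in\{0,1\}$, and $u2^M$ if $a=2$.

The string $2^{M-|u|}u$ then has exactly the counts of that row. If $u'$ is a proper prefix of a codeword, then $2^{M-|u'|}u'$ is followed equally often by $0$ and by $1$, and never by $2$. The empty prefix has weight $W$.

At all remaining positions the next letter is $2$, and each appended piece contains at least one such position. The preceding string either has the form $2^{M-|u|-1}ua$ with $a\in\{0,1\}$, or ends in $2$ while containing a binary letter. It is therefore different from the strings listed above. □
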